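# A Counting Proof of the Martinelli–Contardo Inequalities for the Quadratic Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Martinelli and Contardo strengthened their formulation of the Quadratic Capacitated Vehicle Routing Problem (QCVRP) with ten classes of inequalities. We give a short, self-contained proof that all ten are valid, for positive demands and under the original conditions on the sets that define them. The proof rests on counting route segments. For the framed capacity inequalities, a single repacking of pooled vehicles replaces a two-stage argument and a bin-packing lemma of Augerat. For the small routes inequalities, we keep the assumption that the fleet size equals the rounded capacity bound and remove every assumption on the costs.

**Key Words:** Quadratic capacitated vehicle routing problem, valid inequalities, framed capacity inequalities, bin packing.

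## 1. Introduction

The QCVRP asks for $K$ routes from one depot that together serve each customer once and respect a common capacity $Q$. It differs from the Capacitated Vehicle Routing Problem (CVRP) in charging costs to pairs of consecutive edges, called q-edges. Martinelli and Contardo [15] proposed it as a model for turning and reloading costs.

Their report contains no statement labelled as a theorem. Its main mathematical result is the validity of the inequalities in its Section 4. We state this result as Theorem 1 and prove all of it. Together with a dominance statement (Proposition 10 below), this covers Propositions 1–15 of [15].

We make three simplifications.

First, we prove the framed capacity inequalities in one step. The proof in [15] treats parts of demand at most $Q$ through a quoted property of item cutting. It then reaches the general case by successive contractions, controlled by a lemma quoted from [1]. Our proof needs neither quoted result and makes no case distinction.

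Second, we identify the expression shared by the capacity, comb, framed capacity, multistar and hypotour inequalities as a number of route segments. This removes the five set identities used in [15] for the lifted capacity cuts and the twelve-term expansion used for the combs. It also removes the preliminary deletion of customers on short routes.

Third, we deduce the small routes inequalities from the hypothesis $K=\lceil \text{total demand}/Q\rceil$ alone, without the triangle, square and pentagon conditions on costs.

Section 2 credits earlier work. Section 3 fixes notation and proves the counting lemma. Section 4 treats the inequalities in their original order, and Section 5 concludes. Numbered displays keep their numbers from [15].

## 2. Literature review

None of the inequalities is new. Those of triangle, odd-set and conflicting edges type come from Fischer and Helmberg [8], the first two going back to Padberg [17]. The treatment of short routes comes from Belenguer et al. [3]. The other classes adapt comb [12, 14], framed capacity [1, 14], multistar [9], hypotour [1, 4, 14] and blossom [7] inequalities. The QCVRP forms are those of [15], which has a journal version [16]. Our comparisons of proofs refer to the text of [15], including its account of [1].

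Counting a route once, however often it enters a set, is the idea behind the strengthened capacity cuts of Baldacci, Christofides and Mingozzi [2]. Hoogendoorn and Dalmeijer [10] interpolate between counting routes and counting entries by giving a route a limited memory. The block count below is an interpolation of the same kind. Letchford and Salazar-González [13] derive multistar and hypotour-like inequalities from the formulation by routes. To our knowledge, the route-counting form of the framed capacity inequality is due to Contardo, Cordeau and Gendron [6], so we claim no novelty for the statement of Lemma 2.

Our proof of that lemma combines two familiar ideas from bin packing. One is to group bins that share a split item, as in packing with fragmentation [5]. The other is the pairing of bins behind the factor 2 for Next Fit [11]. We know of no earlier use of this combination for framed capacity inequalities.

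Elsewhere, the comb proof keeps the classical parity argument [12, 14], and the hypotour proof keeps the case analysis of [15]. The arguments in Sections 4.1, 4.3, 4.4 and 4.10 are routine, and Proposition 10 follows the computation in [15]. We include them to make the proof complete.

## 3. Mathematical formulation

Let $V=\{0\}\cup V^+$, where $0$ is the depot. Each customer $i\in V^+$ has demand $0<d_i\le Q$, and $d_0=0$. A vector evaluated on a set denotes the sum of its entries over that set. For $S\subseteq V^+$, put $r(S)=\lceil d(S)/Q\rceil$.

A *solution* consists of $K$ routes $0,v_1,\dots,v_p,0$ with $p\ge1$, each of demand at most $Q$, that together visit each customer exactly once. A route is *short* if $p\le2$ and *long* otherwise. A solution determines the following variables, which are unchanged by reversing their indices:

- $w_i$ indicates the route $0,i,0$, and $z_{ij}$ indicates the route $0,i,j,0$.
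- $x_{ij}$ indicates that a long route uses the edge $\{i,j\}$.
- $y_{ijk}$ indicates that a long route uses the q-edge $(i,j,k)$, that is, visits these three distinct vertices consecutively. The middle vertex of a q-edge is always a customer.
- $\xi_{ij}$ is the total number of traversals of $\{i,j\}$.

Write $(U:W)$ for the edges with one end in $U$ and the other in $W$. Write $(U:X:W)$ for the q-edges with such ends and with middle vertex in $X$. Put
$$E(S)=(S:S),\qquad E^q(S)=(S:S:S),\qquad \delta(S)=(S:V\setminus S),$$
and, for $S\subseteq V^+$,
$$\delta^+(S)=(S:V^+\setminus S),\quad \delta^{ioi+}(S)=(S:V^+\setminus S:S),\quad \delta^{ioo+}(S)=(S:V^+\setminus S:V\setminus S).$$
Members of $\delta^{ioo+}(S)$ are written $(i,j,k)$ with $i\in S$, and we allow $k=0$. This only strengthens (32), and it is the reading needed for the dominance argument, both here and in [15].

For distinct customers $i,j$, the variables obey the linking equations
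$$x_{ij}=\sum_{k\in V\setminus\{i,j\}}y_{ijk},\qquad \xi_{ij}=x_{ij}+z_{ij},\qquad \xi_{0i}=x_{0i}+2w_i+z(\delta^+(\{i\})).\tag{L}$$

Now fix a solution and a set $S\subseteq V^+$. Let $m(S)$ be the number of routes that visit $S$. The number of short routes among them is
$$s(S)=w(S)+z(E(S))+z(\delta^+(S)).$$

A *run* of $S$ is a maximal segment of a route consisting of customers in $S$. A *detour* is a used q-edge in $\delta^{ioi+}(S)$. It joins two successive runs that are separated by exactly one customer. Gluing the runs along all detours, middle customers included, produces route segments that we call *blocks*. Let $b(S)$ be the number of blocks, and let $b_L(S)$ be the number on long routes.

An *exit* is a used q-edge in $\delta^{ioo+}(S)$. It leaves exactly one block, by one of its two sides, and each side has at most one exit.

**Lemma 1** *The set $S$ has $\frac12\xi(\delta(S))$ runs, and*
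$$b(S)=\tfrac12\xi(\delta(S))-y(\delta^{ioi+}(S)),\qquad b_L(S)=\tfrac12x(\delta(S))-y(\delta^{ioi+}(S)).$$
*Moreover, $r(S)\le m(S)\le b(S)\le\frac12\xi(\delta(S))$.*

**Proof.** Each run is entered once and left once. Each detour lies on a long route, and gluing along it lowers the number of segments by one. This gives the identities and the last inequality. Every route that visits $S$ contains a block, and these routes carry all of $d(S)$. This gives the other two inequalities. □

## 4. Valid inequalities

**Theorem 1** *Assume $0<d_i\le Q$ for all customers. Under the conditions stated with each inequality below, every solution satisfies (15), (19)–(28), (30)–(32) and (35)–(37). If $K=r(V^+)$, it also satisfies (16)–(18). No assumption on the costs is needed.*

The proof consists of Propositions 1–9, 11 and 12.

### 4.1 Triangle inequalities

For distinct customers $i,j,k$, the inequality is
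$$y_{ijk}+y_{kij}\le x_{ij}.\tag{15}$$

**Proposition 1** *Every solution satisfies (15).*

**Proof.** Either q-edge forces $x_{ij}=1$. Together they would form a cycle that misses the depot. □

### 4.2 Small routes inequalities

Let $S\subseteq V^+$. If $|S|\ge2$ and any two customers of $S$ have total demand at most $Q$, the inequality is
$$w(S)\le1.\tag{16}$$
If $|S|\ge4$ and any four customers of $S$ have total demand at most $Q$, the inequalities are
$$z(E(S))\le1,\tag{17}$$
$$w(S)+z(E(S))\le1.\tag{18}$$

**Proposition 2** *If $K=r(V^+)$, every solution satisfies (16)–(18).*

**Proof.** A violation exhibits two routes inside $S$, with two customers in all for (16) and at most four for (17) or (18). Their combined demand is at most $Q$. Hence $d(V^+)\le(K-1)Q$, contradicting $K=r(V^+)$. □

### 4.3 Odd-set inequalities

For $S\subseteq V^+$ of odd size, the inequality is
$$x(E(S))-y(E^q(S))\le\lfloor |S|/2\rfloor.\tag{19}$$

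**Proposition 3** *Every solution satisfies (19).*

**Proof.** A run of $\ell\ge2$ customers on a long route contributes $(\ell-1)-(\ell-2)=1$ to the left side. Other runs contribute nothing, and runs are disjoint. □

### 4.4 Conflicting edges inequalities

Let $i,j$ be distinct customers, and let $S,T$ partition $V^+\setminus\{i,j\}$. In (22), assume $T=\{u,v\}$. The inequalities are
$$x_{ij}+y(\delta^{ioi+}(\{i,j\}))\le1-z_{ij}-\max\{w_i,w_j\},\tag{20}$$
$$x_{ij}+y(i:S:j)+y(T:i:T)\le1-z_{ij}-w_i,\tag{21}$$
$$x_{ij}+y(i:S:j)+y_{uiv}+y_{ujv}\le\min\{1,\,2-2z_{ij}-w_i-w_j\},\tag{22}$$
$$x_{0i}+z(\delta^+(\{i\}))\le1-w_i,\tag{23}$$
$$y_{0ij}+y_{0ji}+z(\delta^+(\{i\}))\le1-w_i.\tag{24}$$

**Proposition 4** *Every solution satisfies (20)–(24).*

**Proof.** Deleting the depot leaves disjoint paths, which contain at most one $i$–$j$ path. So the left side of (20) is at most 1, as is $x_{ij}+y(i:S:j)$. The latter vanishes if $i$ or $j$ has both its neighbours in $T$. Also, $y_{uiv}=y_{ujv}=1$ would give a cycle missing the depot. Thus the left sides of (20)–(22) are at most 1.

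Their right sides are 0 or 1. The value 0 occurs only if short routes serve $i$ or $j$ in (20), serve $i$ in (21), or serve both in (22). In each case the left side vanishes.

In (23) and (24), the sum $w_i+z(\delta^+(\{i\}))$ indicates whether the route of $i$ is short. If it is short, the other variables vanish. If it is long, they sum to at most 1, since that route is not $0,i,j,0$. □

### 4.5 Lifted capacity cuts

Let $S'\subset S\subseteq V^+$ with $r(S\setminus S')=r(S)$. The lifted capacity cuts are
$$\xi(\delta(S))-2y(\delta^{ioi+}(S))\ge2r(S),\tag{25}$$
$$x(\delta(S))-2y(\delta^{ioi+}(S))+2s(S\setminus S')\ge2r(S).\tag{26}$$

**Proposition 5** *Every solution satisfies (25) and (26).*

**Proof.** Inequality (25) is contained in Lemma 1. Every long route that visits $S\setminus S'$ contains a block of $S$. Therefore
$$b_L(S)+s(S\setminus S')\ge m(S\setminus S')\ge r(S\setminus S')=r(S),$$
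which is (26). □

For the q-capacity cuts, put $\rho(S)=\min\{|S|-1,r(S)\}$. Let $|S|\ge3$, and now let $S'\subset S$ satisfy $\rho(S\setminus S')=\rho(S)$. With
$$\gamma=w(S')+2z(E(S'))+z(S':V^+\setminus S)+y(V\setminus S:S':V\setminus S),$$
the cuts are
$$y(E^q(S))\le|S|-1-\rho(S),\tag{27}$$
$$y(E^q(S))+\gamma\le|S|-1-\rho(S).\tag{28}$$

**Proposition 6** *Every solution satisfies (27) and (28).*

**Proof.** Give a run of $S$ with $\ell$ customers the weight $\min\{\ell,2\}$. The total weight is $|S|-y(E^q(S))$. The nonzero variables in $\gamma$ describe distinct runs contained in $S'$, and the coefficient of each is the weight of its run. Discard these runs.

The remaining runs cover $S\setminus S'$, so there are at least $r(S\setminus S')$ of them. If all are singletons, their total weight is at least $|S\setminus S'|$. Otherwise it is at least $r(S\setminus S')+1$. In both cases
$$|S|-y(E^q(S))-\gamma\ge\rho(S\setminus S')+1,$$
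which is (28). Taking $S'=\emptyset$ gives (27). □

### 4.6 Comb inequalities

Take a handle $H\subset V^+$ and teeth $T_1,\dots,T_t\subset V$, each meeting both $H$ and $V\setminus H$. For $i\ne j$, assume that $T_i\cap T_j$ is contained in $H$ or disjoint from $H$. For a tooth $T$ with $0\notin T$, put
$$\sigma(T)=y(T\cap H:V\setminus T:T\cap H)+y(T\setminus H:V\setminus T:T\setminus H).$$
If $0\in T$, put $\sigma(T)=0$. Let $\tilde r(U)$ be $r(U)$ if $0\notin U$, and $r(V\setminus U)$ otherwise. Assume that
$$R=\sum_{j=1}^t\big[\tilde r(T_j)+\tilde r(T_j\cap H)+\tilde r(T_j\setminus H)\big]$$
is odd. The inequality is
$$\xi(\delta(H))+\sum_{j=1}^t\big[\xi(\delta(T_j))-2\sigma(T_j)\big]\ge R+1.\tag{30}$$

**Proposition 7** *Every solution satisfies (30).*

**Proof.** Fix a tooth $T$, and put $A=T\cap H$ and $B=T\setminus H$. We claim that
$$\xi(A:B)+\xi(\delta(T))-2\sigma(T)=\sum_{U\in\{T,A,B\}}\tfrac12\xi(\delta(U))-2\sigma(T)\ \ge\sum_{U\in\{T,A,B\}}\tilde r(U).$$
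The equality follows from $\xi(\delta(A))+\xi(\delta(B))=\xi(\delta(T))+2\xi(A:B)$. If $0\notin T$, each q-edge counted by $\sigma(T)$ is a detour of $T$ and also a detour of $A$ or $B$. The middle expression is then at least $b(T)+b(A)+b(B)$, and Lemma 1 applies. If $0\in T$, apply Lemma 1 to $V\setminus T$, $A$ and $V\setminus B$.

By the intersection condition, the edge sets $(A:B)$ of different teeth are disjoint subsets of $\delta(H)$. Summing the claim shows that the left side of (30) is at least $R$. That side is even, because routes cross each cut an even number of times, and $R$ is odd. □

### 4.7 Framed capacity inequalities

Let $\mathcal S=(S_1,\dots,S_t)$ partition $T\subseteq V^+$ into nonempty parts. Represent $S_j$ by $r(S_j)-1$ *full items* of size $Q$ and one *last item* of size $d(S_j)-(r(S_j)-1)Q\in(0,Q]$. Let $BPP(T|\mathcal S)$ be the least number of bins of capacity $Q$ that hold all these items. The inequality is
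$$\xi(\delta(T))-2y(\delta^{ioi+}(T))+\sum_{j=1}^t\big[\xi(\delta(S_j))-2y(\delta^{ioi+}(S_j))\big]\ge2\Big(BPP(T|\mathcal S)+\sum_{j=1}^t r(S_j)\Big).\tag{31}$$

We first prove its route-counting form.

**Lemma 2** *Every solution satisfies*
$$BPP(T|\mathcal S)\le m(T)+\sum_{j=1}^t\big(m(S_j)-r(S_j)\big).$$

**Proof.** Place each route that visits $T$ in a pool of its own. For each $j$ in turn, unite the pools containing a route that visits $S_j$. This lowers the number of pools by at most $m(S_j)-1$, so their final number $p$ satisfies
$$p\ge m(T)-\sum_j\big(m(S_j)-1\big).$$
Each part is now served within a single pool. Give its items to that pool.

Consider a pool with $a$ routes and $f$ full items. Its last items have positive total size at most $(a-f)Q$. Pack them into as few bins as possible. Any two of these bins together hold more than $Q$, so $2(a-f)$ of them would hold more than $(a-f)Q$. Hence at most $2(a-f)-1$ bins are used. With one bin for each full item, the pool needs at most $2a-f-1$ bins.

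Summing over the pools gives
$$BPP(T|\mathcal S)\le2m(T)-\sum_j\big(r(S_j)-1\big)-p\le m(T)+\sum_j\big(m(S_j)-r(S_j)\big).\qquad\square$$

**Proposition 8** *Every solution satisfies (31).*

**Proof.** By Lemma 1, half the left side equals $b(T)+\sum_j b(S_j)$, which is at least $m(T)+\sum_j m(S_j)$. Apply Lemma 2. □

**Remark 1** Deleting the $y$-terms from (25), (26), (30) and (31) can only increase their left sides. These inequalities therefore dominate their unlifted versions. In particular, Lemma 2 also proves the classical framed capacity inequalities of the CVRP.

### 4.8 Generalized large multistar inequalities

For $S\subseteq V^+$, the demand of $S$ that is served by short routes equals
$$g(S)=\sum_{i\in S}d_iw_i+\sum_{\{i,j\}\in E(S)}(d_i+d_j)z_{ij}+\sum_{i\in S,\,j\in V^+\setminus S}d_iz_{ij}.$$
The inequality is
$$x(\delta(S))-2y(\delta^{ioi+}(S))+\frac2Qg(S)\ge\frac2Q\Big(d(S)+\sum_{\delta^{ioi+}(S)}d_jy_{ijk}+\sum_{\delta^{ioo+}(S)}(d_j+d_k)y_{ijk}\Big).\tag{32}$$

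**Proposition 9** *Every solution satisfies (32).*

**Proof.** Extend each block on a long route by its exits. The result is a segment of one route, so its demand is at most $Q$. This demand comes from the block's customers in $S$, the middle vertices of its detours, and the two outer vertices of each of its exits. Summing over these blocks gives
$$Q\,b_L(S)\ge d(S)-g(S)+\sum_{\delta^{ioi+}(S)}d_jy_{ijk}+\sum_{\delta^{ioo+}(S)}(d_j+d_k)y_{ijk}.$$
By Lemma 1, this is (32). □

**Remark 2** Extended blocks may overlap. If $S=\{i,j\}$ and a route is $0,i,u,v,j,0$, then (32) counts $d_u+d_v$ twice. This is why we apply the capacity bound once per block rather than once per route.

The classical counterpart of (32), with the factor $1/Q$ that is missing from its display in [15], is
$$\xi(\delta(S))\ge\frac2Q\Big(d(S)+\sum_{i\in S,\,j\in V^+\setminus S}d_j\xi_{ij}\Big).\tag{33}$$

**Proposition 10** *Let a nonnegative, possibly fractional, vector satisfy (L), with $z_{ij}=0$ whenever $d_i+d_j>Q$. If it satisfies (32), then it satisfies (33).*

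The proof in [15] uses the same condition on $z$.

**Proof.** Unlabelled sums range over $i\in S$ and $j\in V^+\setminus S$. By (L),
$$\sum d_jx_{ij}=\sum_{\delta^{ioi+}(S)}2d_jy_{ijk}+\sum_{\delta^{ioo+}(S)}d_jy_{ijk}.$$
Since $2d_j\le Q+d_j$, inequality (32) yields
$$\tfrac Q2x(\delta(S))+g(S)\ge d(S)+\sum d_jx_{ij}.$$
Comparing coefficients of nonzero variables gives $Q\,s(S)\ge g(S)+\sum d_jz_{ij}$. Add these two inequalities and use $\xi(\delta(S))=x(\delta(S))+2s(S)$, which follows from (L). □

### 4.9 Generalized hypotour inequalities

Let $\emptyset\ne S\subseteq V^+$ and $k=r(S)$. We treat two families together, with $l$ ranging over $1,\dots,2k$.

- For (35), let $H$ consist of $2k$ distinct q-edges $(i_l,j_l,v_l)$ with $i_l\in S$ and $j_l,v_l\in V^+\setminus S$. Put $W=S\cup\bigcup_l\{j_l,v_l\}$ and $D=\sum_l d_{j_l}$.
- For (36), let $H$ consist of $2k$ distinct edges $\{i_l,v_l\}$ with $i_l\in S$ and $v_l\in V^+\setminus S$. Put $W=S\cup\bigcup_l\{v_l\}$ and $D=0$.

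Let $F=E(V\setminus W)\cup(V\setminus W:\{v_1,\dots,v_{2k}\})$, and choose $F_0\subseteq F$. Form a graph $\widehat G$ from the edges of $F\setminus F_0$ by joining a new vertex $0'$, of demand zero, to every $v_l$. Give each edge $\{u,v\}$ the weight $d_u+d_v$.

Assume that every family of $2k$ customer-disjoint $0$–$0'$ paths in $\widehat G$ has total weight greater than $2(kQ-d(S)-D)$. The respective inequalities are
$$\frac{2k-1}{k}\big[\xi(\delta(S))-2y(\delta^{ioi+}(S))\big]+2x(F_0)\ge2y(H),\tag{35}$$
$$\frac{2k-1}{k}\,\xi(\delta(S))+2x(F_0)\ge2\xi(H).\tag{36}$$

**Proposition 11** *Under this assumption, every solution satisfies (35), respectively (36).*

**Proof.** A *piece* will mean a block of $S$ for (35) and a run of $S$ for (36). Let $N\ge k$ be the number of pieces, and let $h\le2k$ be the number of used members of $H$. Both inequalities read
$$(2k-1)N/k+x(F_0)\ge h.$$
The first term is at least $2k-1$, and it is at least $2k$ if $N\ge k+1$. A violation therefore forces $N=k$, $h=2k$ and $x(F_0)=0$.

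Since $k\le m(S)\le N$, exactly $k$ routes then visit $S$, each in one piece. The members of $H$ occupy all $2k$ sides of these pieces. Each of the $k$ routes thus has a customer on both sides of its piece, so it is long and avoids $F_0$.

From each $v_l$, follow its route away from the piece to the depot. These $2k$ paths are customer-disjoint and meet $W$ only at their starting vertices. Their customers have total demand at most $kQ-d(S)-D$. Joining them to $0'$ gives paths in $\widehat G$ whose total weight is twice this demand, contradicting the assumption. □

### 4.10 Blossom inequalities

For $S\subset V$ and $F\subseteq\delta(S)$ of odd size, the inequality is
$$x(\delta(S)\setminus F)-x(F)+|F|\ge1.\tag{37}$$

**Proposition 12** *Every solution satisfies (37).*

**Proof.** The left side is a nonnegative integer with the parity of $x(\delta(S))+|F|$. Long routes are cycles, so $x(\delta(S))$ is even and the left side is odd. □

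This completes the proof of Theorem 1.

## 5. Concluding remarks

We have proved the validity results of [15] under their original hypotheses, apart from the cost conditions for small routes, which are unnecessary. No external result was used. The main saving is Lemma 2, where pooling the vehicles handles parts of any demand at once.

That lemma depends only on which customers share a vehicle. It therefore gives a framed capacity inequality in any formulation with a common vehicle capacity and a linear upper bound on $m(S)$. We have not studied whether the inequalities obtained in this way from other bounds, such as those of [10], are useful in computation.
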